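# The Exact Approximation Threshold of Agnostic Hard-Margin Active Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic hard-margin active linear regression. A learner queries labels from a pool of $n$ points in $\mathbb R^d$ and must output a linear regressor whose worst-case error is, in expectation, within a factor $C$ of the best possible. We show that a number of queries independent of $n$ suffices for all pools if and only if $C\ge 3-\frac{2}{d+1}$. Every smaller factor requires $\Omega(n)$ queries, while the threshold itself costs $2^{\Theta(d\log d)}$ noiseless queries. Factor $3$ costs $d^{(1/4+o(1))d}$ noiseless queries, and factor $3+\gamma$ costs $(\Theta(1)/\gamma)^{d/4}$ when $\ln(2d)/d\le\gamma\le1$. This halves the exponent given by the standard method of norming sets. If the optimal error is known in advance, factor $3$ costs only $2^{O(d)}$. The algorithms extend to noisy queries at the price of an additive error. All bounds concern queries, not running time.

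## 1. Introduction

This paper asks how well an experiment designer can fit a linear model that is not quite correct. We work in the hard-margin setting of Hazan & Karnin (2014), where a regressor is judged by its largest error over a pool of subjects. The criterion suits applications such as medical prediction, in which every patient needs an accurate answer and only some patients can be tested.

Let $\lambda$ be the worst-case error of the best linear regressor. Hazan and Karnin obtain error about $\sqrt d\,\lambda$ by testing $O(d)$ subjects. They also show that improving on a factor of order $\sqrt{d/\log n}$ can require a number of queries linear in $n$. This lower bound weakens as the pool grows, and it is vacuous once $n$ is a large exponential in $d$. It thus leaves open the case of few attributes and a very large population: **which approximation factors can be guaranteed with a budget that does not depend on the size of the pool, and what do they cost?**

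We show that the attainable factors are exactly those at least
$$C_d=3-\frac{2}{d+1}.$$
The table gives the cost in noiseless queries, in the worst case over pools.

| Factor $C$ | Queries |
|---|---|
| $C<C_d$ | $\Omega((C_d-C)\,n)$ |
| $C_d\le C\le 3$ | $2^{\Theta(d\log d)}$ |
| $C=3$ | $d^{(1/4+o(1))d}$ |
| $C=3+\gamma$, with $\ln(2d)/d\le\gamma\le1$ | $(\Theta(1)/\gamma)^{d/4}$ |
| $C=3$, with $\lambda$ given | $2^{O(d)}$ |

The upper bounds are deterministic. The lower bounds apply to the expected error of randomized adaptive algorithms.

The number $C_d-1$ is a classical constant of Bohnenblust (1938). Combining his theorem with a fine discretization of the pool gives factor $C_d+\gamma$ from $(O(1)/\gamma)^{d/2}$ queries. Our main contribution is to show that this bound misses the truth in two ways.

First, the cost does not diverge as $\gamma\to0$. A pool that is nearly worst possible must have sharp corners, and $(d+1)^2$ further queries at those corners remove the discretization error entirely.

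Second, for factors $3+\gamma$ the correct exponent is $d/4$. An adaptive learner can use a much coarser discretization and refine it only where the observed labels require. The matching lower bound forces the learner to hedge between two values of $\lambda$ that differ by about $\sqrt\gamma$.

### 1.1. Related work

**Agnostic active regression:** For $\ell_p$ losses with finite $p$, every factor above $1$ is attainable with a budget independent of $n$ (Chen & Price, 2019; Musco et al., 2022). For the worst-case loss, the $\sqrt d$ amplification found by Hazan & Karnin (2014) also appears in reinforcement learning and bandits (Du et al., 2020; Lattimore et al., 2020). Woodruff & Yasuda (2023, Theorem 14.4) show that a factor $\Omega(\sqrt d)$ is unavoidable for any fixed polynomial budget. These lower bounds hide one unusual label among many ordinary ones, and we use the same device.

**Norming sets:** A standard approach in approximation theory is to fit the labels on a subset that nearly preserves the maximum of every function in the model (see Calvi & Levenberg, 2008). Such subsets come from approximating convex bodies by polytopes (Dudley, 1974; Barvinok, 2014; Naszódi et al., 2020). Minimizing the worst-case error on one of them gives factor $3+\gamma$ with $2^{O(d)}\gamma^{-(d-1)/2}$ queries. To our knowledge this is the best earlier bound for general pools and factors near $3$. For univariate polynomials, Kane et al. (2017) obtain the corresponding guarantee in the presence of outliers. They also give a lower bound based on polynomials that are pairwise close but have no good common center.

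**Optimal constants:** Bohnenblust (1938) used Helly's theorem to show that every hyperplane of a $(d+1)$-dimensional normed space is the range of a projection of norm at most $2d/(d+1)$. Kobos (2014) characterized the case of equality and proved a stability result in dimension three. Lemmas 8 and 9 below are a quantitative form of these arguments. Filmus et al. (2026) study the recovery of a point in Euclidean distance from arbitrary unit queries with a known adversarial error, where the limiting accuracy is governed by Jung's constant. In our problem the pool determines both the norm and the available queries, and the error level is unknown. An analogous threshold, equal to $3$, is known for proper density estimation (Bousquet et al., 2019).

## 2. Preliminaries

A pool $\mathcal K$ is a finite list of points in $\mathbb R^d$, and each point $x$ has an unknown real label $f(x)$. Two points may share a feature vector; Section 3 explains why this is inessential. For $S\subseteq\mathcal K$ let
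$$\Phi_S(w)=\max_{x\in S}|f(x)-\langle w,x\rangle|,\qquad \Phi=\Phi_{\mathcal K},\qquad \lambda=\min_{w\in\mathbb R^d}\Phi(w)=\Phi(w^*).$$
An algorithm knows $\mathcal K$, queries labels adaptively, and outputs $u\in\mathbb R^d$. It is *$C$-approximate* if $\mathbf E\,\Phi(u)\le C\lambda$ for every $f$. Let $Q(d,C)$ be the least $q$ such that every pool in $\mathbb R^d$ has a $C$-approximate algorithm that always makes at most $q$ noiseless queries.

The letters $A$ and $c$ denote positive universal constants that may change between statements. Constants in $O(\cdot)$ are also universal.

**Theorem 1 (The threshold).** *Let $d\ge1$.*

*(a) For every $n$ divisible by $d+1$, there is a pool of $n$ points in $\mathbb R^d$ on which every $C$-approximate algorithm needs at least $(C_d-C)n/14$ queries.*

*(b) A deterministic algorithm with two rounds of queries shows that $Q(d,C_d)\le(Ad)^{7d/2}$.*

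**Theorem 2 (The exponent).** *For all $d\ge1$ and $0\le\gamma\le1$,*
$$\left(\frac{c}{\max\{\gamma,\ \ln(2d)/d\}}\right)^{d/4}\le Q(d,3+\gamma)\le\left(\frac{A}{\max\{\gamma,\ 1/d\}}\right)^{d/4}.$$
*The upper bound is achieved deterministically.*

**Theorem 3 (Known error level).** *Given a number $\bar\lambda\ge\lambda$, a deterministic algorithm finds $u$ with $\Phi(u)\le3\bar\lambda$ using $2^{O(d)}$ noiseless queries.*

In the model of Hazan and Karnin, each query returns an independent value in $[-1,1]$ with mean $f(x)$. Our algorithms carry over to this model.

**Corollary 4.** *Let $C$ be the factor and $q$ the query bound of the algorithm in Theorem 1(b) or Theorem 2, and let $\varepsilon,\delta\in(0,1)$. Then $O(q\log(2q/\delta)/\varepsilon^2)$ noisy queries give $\Phi(u)\le C\lambda+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Answer each new query with the average of $O(\log(2q/\delta)/\varepsilon^2)$ measurements. By Hoeffding's inequality, with probability at least $1-\delta$ all answers are accurate to within $\varepsilon/5$. The run is then a noiseless run on a labeling that is uniformly within $\varepsilon/5$ of $f$. Hence $\Phi(u)\le C(\lambda+\varepsilon/5)+\varepsilon/5$, and $C\le4$. □

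Both $C_d$ and our upper bounds increase with $d$, so in proving them we may assume that $\mathcal K$ spans $\mathbb R^d$. The *signed pool* $\mathcal K^\pm$ adds to each point $x$ a point $-x$ with label $-f(x)$; one query reveals both labels. Define
$$\|z\|=\max_{x\in\mathcal K^\pm}\langle z,x\rangle,$$
and let $B$ be the unit ball of this norm. Every $\Phi_S$ is convex and $1$-Lipschitz in it. In particular,
$$\Phi(u)\le\lambda+\|u-w^*\|.\tag{1}$$

### 2.1. Norming sets and centroids

We use four published facts. Let $W\subset\mathbb R^d$ be a convex body with centroid $0$, and let $|\cdot|$ denote volume.

- **(F1)** For $0<\theta<1/2$ there is a polytope $P$ with at most $e^{O(d)}\theta^{-(d-1)/2}$ vertices such that $(1-\theta)W\subseteq P\subseteq W$ (Naszódi et al., 2020).
- **(F2)** $-W\subseteq dW$ (Minkowski and Radon; see Schneider, 2014).
- **(F3)** $|W-W|\le4^d|W|$ (Rogers & Shephard, 1957).
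- **(F4)** $|W\cap(-W)|\ge2^{-d}|W|$ (Milman & Pajor, 2000).

The first fact provides kernels in the sense of Agarwal et al. (2004).

**Lemma 5.** *Let $X\subset\mathbb R^d$ be finite and nonempty, and let $0<\theta<1/2$. There is $T\subseteq X$ of size at most $(A/\theta)^{d/2}$ such that for every $z$,*
$$\max_{x\in T}\langle z,x\rangle\ge\max_{x\in X}\langle z,x\rangle-\theta\max_{x,x'\in X}\langle z,x-x'\rangle.$$

*Proof.* Apply (F1) to $\operatorname{conv}X$ within its affine hull, with the centroid as origin. The resulting polytope satisfies the inequality in place of $T$. By Carathéodory's theorem, each of its vertices is a convex combination of at most $d+1$ points of $X$. Let $T$ consist of these points. □

**Lemma 6.** *For $0<\eta\le1$, one can choose without seeing any label a set $S\subseteq\mathcal K$ of size at most $(A/\eta)^{d/2}$ such that*
$$\|v-v'\|\le(1+\eta)\big(\Phi_S(v)+\Phi_S(v')\big)\quad\text{for all }v,v'.\tag{2}$$

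*Proof.* Lemma 5 with $X=\mathcal K^\pm$ and $\theta=\eta/4$ gives a set $S$ with $\max_{x\in S}|\langle z,x\rangle|\ge(1-\eta/2)\|z\|\ge\|z\|/(1+\eta)$. Take $z=v-v'$ and use the triangle inequality. □

We call such a set *$\eta$-norming*. Inequality (2) remains true when points are added to $S$.

## 3. A lower bound below the threshold

Both of our lower bounds start from a reference labeling and alter it at a single point.

**Lemma 7.** *Let $g$ be a labeling of a pool. Suppose that every point $p$ is assigned a regressor $v_p$, a number $\lambda_p\in[1,3/2]$ and a weight $\pi_p\ge0$, with $\sum_p\pi_p=1$. Put*
$$h_p=\langle v_p,p\rangle+\lambda_p,\qquad\Gamma=\sum_p\pi_ph_p/\lambda_p.$$
*Assume that*

1. *$|g(x)-\langle v_p,x\rangle|\le\lambda_p$ for every point $x$ other than $p$;*
2. *$|h_p-g(p)|\le4$ for every $p$, and $\Gamma\le4$;*
3. *$\sum_p(\pi_p/\lambda_p)\,p=0$.*

*Then every $C$-approximate algorithm with $q$ queries satisfies $14\,q\max_p\pi_p\ge\Gamma-C$.*

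*Proof.* Let $f_p$ equal $h_p$ at $p$ and $g$ elsewhere, and let $\Phi^p$ be its error function. The regressor $v_p$ shows that $\min\Phi^p\le\lambda_p$. We claim that for every $u$,
$$\sum_p\pi_p\min\{14,\ \Phi^p(u)/\lambda_p\}\ge\Gamma.\tag{3}$$
Suppose first that $|g(x)-\langle u,x\rangle|>10$ at some point. Then $\Phi^p(u)>6$ for all $p$, so every minimum in (3) is at least $4$. Otherwise the number $(h_p-\langle u,p\rangle)/\lambda_p$ is at most $14$ and at most $\Phi^p(u)/\lambda_p$. By assumption 3 its $\pi$-average is $\Gamma$. This proves (3).

Fix the random bits of the algorithm and run it on $g$. Let $S$ be the queried set and $u$ the output. For $p\notin S$, the run on $f_p$ is identical. Removing the terms with $p\in S$ from (3) costs at most $14q\max_p\pi_p$. Averaging over the random bits gives $C\ge\Gamma-14q\max_p\pi_p$. □

For $k\ge2$, let $H_k=\{y\in\mathbb R^k:\sum_iy_i=0\}$ and $\xi_i=e_i-\frac1k\mathbf 1\in H_k$. Then $\sum_i\xi_i=0$ and
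$$\langle2\xi_i,\xi_j\rangle-\Big(1-\frac2k\Big)=\begin{cases}+1&j=i,\\-1&j\ne i.\end{cases}\tag{4}$$

*Proof of Theorem 1(a).* Take $k=d+1$ and identify $H_k$ with $\mathbb R^d$. The pool has $n/k$ copies of each $\xi_i$, and $g\equiv1-2/k$. For a copy $p$ of $\xi_i$, set $v_p=2\xi_i$, $\lambda_p=1$ and $\pi_p=1/n$. Then $h_p=3-2/k$, and by (4) Lemma 7 applies with $\Gamma=C_d$. □

**Remark.** The instances here and in Section 5.2 have labels in $[0,5]$. After rescaling, the labels lie in $[-1,1]$ and the points lie in the unit ball. The proof of Lemma 7 uses only that the expectation of $\min\{14,\Phi^p(u)/\lambda_p\}$ on input $f_p$ is at most $C$. It therefore also covers the guarantee of Corollary 4, with $C$ replaced by $C+5\varepsilon+14\delta$.

Repeated feature vectors can be made distinct by an arbitrarily small perturbation within the span of the pool. This changes $\Phi^p(u)$ by at most $o(1)\|u\|\le o(1)(\Phi^p(u)+5)$, so it changes $C$ by only $o(1)$.

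## 4. Attaining the threshold

In this section we prove Theorem 1(b). For $d=1$, query a point of largest absolute value and fit it exactly. Then $\|u-w^*\|\le\lambda$, and (1) gives factor $2=C_1$. From now on $d\ge2$, and
$$m=d+1,\qquad b=1-\frac2m\ge\frac13,\qquad\kappa=1+b=C_d-1.$$

Call $u$ a *center for $S$* if $\|u-v\|\le\kappa\,\Phi_S(v)$ for all $v$. This property depends only on the labels in $S$, and by (1) it implies $\Phi(u)\le C_d\lambda$.

The plan is to query a fine norming set and look for a center. If there is none, the obstruction resembles the example of Section 3 and is confined to $m$ corners of the pool. We then build a linear estimator that loses nothing at those corners.

### 4.1. Nearly extremal systems

A *balanced system* consists of a probability vector $(a_1,\dots,a_m)$, points $x_1,\dots,x_m\in\mathcal K^\pm$ with $\sum_ia_ix_i=0$, and regressors $v_1,\dots,v_m$.

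**Lemma 8.** *Let $F:\mathbb R^d\to[0,\infty)$. If no $u$ satisfies $\|u-v\|\le F(v)$ for all $v$, then some balanced system has $\sum_ia_i\langle v_i,x_i\rangle>\sum_ia_iF(v_i)$.*

*Proof.* The constraints $\langle v-u,x\rangle\le F(v)$, for $v\in\mathbb R^d$ and $x\in\mathcal K^\pm$, have no common solution $u$. Those with $v=0$ define a compact set, so some finite subfamily is infeasible. By Helly's theorem, $m$ of the constraints are infeasible. Farkas' lemma supplies the weights. □

Let $\varphi(a)=a/(1-2a)$. On $[0,1/2)$ we have $\varphi(a)\ge a$ and $\varphi''\ge4$. Hence every probability vector with entries below $1/2$ satisfies
$$\sum_j\varphi(a_j)\ge\frac1b+2\sum_j\Big(a_j-\frac1m\Big)^2.\tag{5}$$

**Lemma 9.** *Let $\Lambda:\mathbb R^d\to(0,\infty)$ satisfy $\|v-v'\|\le\Lambda(v)+\Lambda(v')$ for all $v,v'$. For a balanced system, put $\bar\Lambda=\sum_ia_i\Lambda(v_i)$, and define its value as $\sum_ia_i\langle v_i,x_i\rangle/\bar\Lambda$.*

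*The value is at most $\kappa$. If it is at least $\kappa-\epsilon$, where $0\le\epsilon\le c_0m^{-4}$ and $c_0$ is a small universal constant, then for all $i\ne j$,*
$$a_i=\frac1m+O(\sqrt\epsilon),\qquad\frac{\Lambda(v_i)}{\bar\Lambda}=1+O(\sqrt\epsilon),\qquad\frac{\langle v_i-v_j,x_i\rangle}{\bar\Lambda}=2+O(\sqrt\epsilon).$$
*In particular, $a_i\ge1/(2m)$ and $\Lambda(v_i)\ge\bar\Lambda/2$.*

*Proof.* Rescale so that $\bar\Lambda=1$. Write $\Lambda_i=\Lambda(v_i)$ and denote the value by $1+\nu$. We may assume $\nu>0$. For $i\ne j$ let
$$r_{ij}=\Lambda_i+\Lambda_j-\langle v_i-v_j,x_i\rangle\ge0,\qquad E_j=\sum_{i\ne j}a_ir_{ij}.$$
Since $\sum_ia_ix_i=0$, for each $j$ we have
$$1+\nu=\sum_{i\ne j}a_i\langle v_i-v_j,x_i\rangle=1+(1-2a_j)\Lambda_j-E_j.$$
Thus $(1-2a_j)\Lambda_j=\nu+E_j$, and so $a_j<1/2$. Multiply this identity by $\varphi(a_j)$, sum over $j$, and use (5):
$$1\ge\frac\nu b+2\nu\sum_j\Big(a_j-\frac1m\Big)^2+\sum_ja_jE_j.$$
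This shows that $\nu\le b$.

If $\nu\ge b-\epsilon\ge1/6$, the last two terms add up to at most $3\epsilon$. Hence $|a_j-1/m|\le3\sqrt\epsilon\le1/(2m)$. It follows that $E_j\le6m\epsilon$ and $r_{ij}\le12m^2\epsilon$, and both are $O(\sqrt\epsilon)$. Finally $\Lambda_j=(\nu+E_j)/(1-2a_j)=1+O(\sqrt\epsilon)$, and the third estimate follows from the definition of $r_{ij}$. □

### 4.2. Constructing an estimator at the corners

Set $\alpha=c_1/m$ and $\eta=c_2m^{-7}$. Here $c_1$ is a sufficiently small universal constant, and $c_2$ is sufficiently small given $c_0$ and $c_1$. The constants in $O(\cdot)$ depend on neither $c_1$ nor $c_2$.

Let $S$ be $\eta$-norming, and suppose that it has no center. Then $\Phi_S>0$ everywhere, since by (2) a zero of $\Phi_S$ would be a center. So Lemma 9 applies to $\Lambda=(1+\eta)\Phi_S$. Call a balanced system *violating* if
$$\sum_ia_i\langle v_i,x_i\rangle>\kappa\sum_ia_i\Phi_S(v_i).$$
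Its value then exceeds $\kappa/(1+\eta)\ge\kappa-2\eta$.

By Lemma 8 a violating system exists; fix one. Let $\bar v=\frac1m\sum_jv_j$, and define an affine map $\tau:\mathbb R^d\to\mathbb R^m$ by
$$\tau_j(x)=\frac1m+\frac{\langle v_j-\bar v,x\rangle}{2\bar\Lambda}.$$
Its coordinates sum to $1$. By Lemma 9, $\tau_i(x_i)-\tau_j(x_i)=1+O(\sqrt\eta)$ for $j\ne i$. Therefore
$$\|\tau(x_i)-e_i\|_\infty=O(\sqrt\eta).\tag{6}$$
In particular the $x_i$ are affinely independent, and $\tau$ is a bijection onto the hyperplane of vectors with sum $1$.

Let $D=\operatorname{conv}\mathcal K^\pm$. For $x\in D$ we have $\tau_i(x)-\tau_j(x)\le\|v_i-v_j\|/(2\bar\Lambda)\le1+O(\sqrt\eta)$. So every coordinate of $\tau(x)-e_i$ is at least $\tau_i(x)-1-O(\sqrt\eta)$. These coordinates sum to zero, which gives
$$\|\tau(x)-e_i\|_1\le2m\big(1-\tau_i(x)\big)+O(m\sqrt\eta)\qquad(x\in D).\tag{7}$$
This is the sense in which $D$ has a sharp corner near $x_i$. We call $x\in D$ a *corner point* if $\|\tau(x)-e_i\|_1\le1/(8m)$ for some $i$.

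**Lemma 10.** *Using only the labels of $S$, one can choose $S'\supseteq S$ with at most $m^2$ additional points so that the following holds. Whatever the new labels are, there is a regressor $u$ with*
$$|\langle u-v,x\rangle|\le\kappa\,\Phi_{S'}(v)\quad\text{for all }v\text{ and all corner points }x.$$

*Proof.* *Step 1: weights.* Let $U_i=\{x\in D:\|\tau(x)-e_i\|_1\le\alpha\}$. This set is compact and convex, and it contains $x_i$ by (6).

Given $s=(s_1,\dots,s_m)\in\prod_iU_i$, let $M$ be the matrix with columns $\tau(s_i)$. In the $\ell_1$ operator norm, $\|M-I\|\le\alpha$, so $\|M^{-1}-I\|\le2\alpha$. The barycentric coordinates of $x$ with respect to $s$ are $t(x)=M^{-1}\tau(x)$. Let $\mu=t(0)$, so that $\|\mu-\mathbf 1/m\|_1\le2\alpha$ and each $\mu_j$ lies in $(0,0.4)$. Define
$$\vartheta=\Big(\sum_j\varphi(\mu_j)\Big)^{-1},\qquad\chi_j=\frac{\vartheta}{1-2\mu_j},\qquad\omega_j(x)=t_j(x)-\mu_j\langle\chi,t(x)\rangle.$$
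By (5), $\vartheta\le b$. Since $\varphi$ is Lipschitz on $[0,0.4]$, we also have $\vartheta=b+O(\alpha)$, and hence $\chi_j=1+O(\alpha)$.

As $\langle\chi,\mu\rangle=1$, each affine function $\omega_j$ vanishes at $0$ and is therefore linear. As $\sum_j\mu_js_j=0$,
$$\sum_j\omega_j(x)s_j=x.\tag{8}$$
Finally let
$$\psi_i^s(x)=\omega_i(x)-\sum_{j\ne i}\omega_j(x)=2t_i(x)-1+(1-2\mu_i)\langle\chi,t(x)\rangle.$$
Then $\psi_i^s(s_i)=1+\vartheta\le\kappa$.

*Step 2: a fixed point.* We find $s$ such that each $s_i$ maximizes $\psi_i^s$ over all of $D$. The coordinates of $t(x)-t(x_i)$ sum to zero, so the estimates on $M^{-1}$ and $\chi$ give
$$\psi_i^s(x)-\psi_i^s(x_i)=2\big(\tau_i(x)-\tau_i(x_i)\big)+O(\alpha)\,\|\tau(x)-\tau(x_i)\|_1.$$
Let $x$ maximize $\psi_i^s$ over $D$, and put $r=\|\tau(x)-e_i\|_1$. The left side above is nonnegative, so (6) gives $1-\tau_i(x)\le O(\sqrt\eta+\alpha r)$. By (7), $r\le O(c_1)\,r+O(m\sqrt\eta)$. For small $c_1$ this means $r=O(m\sqrt\eta)$, which is at most $\alpha$ for small $c_2$. Thus $x\in U_i$.

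The correspondence $s\mapsto\prod_i\operatorname{argmax}_D\psi_i^s$ therefore maps $\prod_iU_i$ into itself. Its values are nonempty and convex, and its graph is closed because $\psi_i^s(x)$ is continuous in $(s,x)$. By Kakutani's theorem it has a fixed point $s$. For this $s$,
$$\psi_i^s(x)\le\kappa\quad\text{for all }i\text{ and all }x\in D.\tag{9}$$

*Step 3: the estimator.* Write each $s_j$ as a convex combination of at most $m$ signed points, and add these points to $S$ to form $S'$. Let $y_j$ be the same convex combination of their labels. Then $|y_j-\langle v,s_j\rangle|\le\Phi_{S'}(v)$ for all $v$. Define $u$ by $\langle u,x\rangle=\sum_j\omega_j(x)y_j$. By (8),
$$|\langle u-v,x\rangle|\le\Phi_{S'}(v)\sum_j|\omega_j(x)|.$$
If $\|\tau(x)-e_i\|_1\le1/(8m)$, then $\|t(x)-e_i\|_1\le1/(8m)+4\alpha\le1/(4m)$. Moreover $\mu_j\langle\chi,t(x)\rangle=(1+O(c_1))/m$ for every $j$. So $\omega_i(x)>0$, while $\omega_j(x)<0$ for $j\ne i$. The last sum therefore equals $\psi_i^s(x)$, and (9) completes the proof. □

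### 4.3. The algorithm and its analysis

> **Algorithm 1**
>
> 1. Query an $\eta$-norming set $S$, with $\eta=c_2m^{-7}$.
> 2. If $S$ has a center, return it.
> 3. Otherwise query the set $S'$ of Lemma 10 and return a center for $S'$.

*Proof of Theorem 1(b).* The algorithm makes at most $(A/\eta)^{d/2}+m^2$ queries, as required. It remains to show that $S'$ has a center.

We first show that *all points of all violating systems are corner points*. By Lemma 8 and the first assertion of Lemma 9, there is $u^\circ$ with $\|u^\circ-v\|\le\kappa\Lambda(v)$ for all $v$. Define the slack of a pair $(x,v)$ as
$$\kappa\Lambda(v)-\langle v-u^\circ,x\rangle\ge0.$$
In any balanced system, the weighted mean of the slacks equals $(\kappa-\text{value})\,\bar\Lambda$. In a violating system this is at most $2\eta\bar\Lambda$. By the last assertion of Lemma 9, each of its pairs $(x,v)$ then has slack at most $8m\eta\,\Lambda(v)$. Consequently, any balanced system assembled from pairs of violating systems has value at least $\kappa-8m\eta$.

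Let $(x',v')$ be a pair from any violating system. The origin is interior to the simplex with vertices $x_1,\dots,x_m$. Hence, for some $i$, the vector $-x'$ is a nonnegative combination of the $x_j$ with $j\ne i$. Replacing $(x_i,v_i)$ by $(x',v')$ thus gives a balanced system, with new weights $a'$. By Lemma 9, $a'_j=1/m+O(\sqrt{m\eta})$ and $a'_j\ge1/(2m)$ for all $j$. Since $\tau$ is affine and $\tau(0)=\mathbf 1/m$,
$$a'_i\big(\tau(x')-e_i\big)=\Big(\frac{\mathbf 1}{m}-a'\Big)-\sum_{j\ne i}a'_j\big(\tau(x_j)-e_j\big).$$
Together with (6), this gives $\|\tau(x')-e_i\|_1=O(m^{5/2}\sqrt\eta)\le1/(8m)$. So $x'$ is a corner point.

Now suppose that $S'$ has no center. Lemma 8 gives a balanced system with
$$\sum_i\tilde a_i\langle\tilde v_i,\tilde x_i\rangle>\kappa\sum_i\tilde a_i\Phi_{S'}(\tilde v_i).$$
Since $\Phi_{S'}\ge\Phi_S$, this system is violating, so every $\tilde x_i$ is a corner point. The regressor $u$ of Lemma 10 then gives
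$$\sum_i\tilde a_i\langle\tilde v_i,\tilde x_i\rangle=\sum_i\tilde a_i\langle\tilde v_i-u,\tilde x_i\rangle\le\kappa\sum_i\tilde a_i\Phi_{S'}(\tilde v_i),$$
a contradiction. □

## 5. Factor three and above

In this section we prove Theorems 2 and 3. The algorithm begins with a norming set of accuracy about $\sqrt\gamma$, where the standard method needs accuracy $\gamma$. This already suffices if $\lambda$ exceeds the best observed error by a relative margin of order $\sqrt\gamma$. Otherwise $w^*$ lies in a dilate, by a factor $O(1/\sqrt\gamma)$, of the set of nearly optimal regressors. We show that this dilate can be handled with the same number of queries, up to a factor $2^{O(d)}$.

### 5.1. An adaptive algorithm

For a convex body $W$ with centroid $u$, define
$$\beta(x)=\max_{w\in W}\langle u-w,x\rangle,\qquad L=(W-u)\cap(u-W).$$
By (F2), $\beta(-x)\le d\,\beta(x)$. The next lemma approximates the norm with an error measured by $\beta(x)$. This can be $d+1$ times smaller than the width of $W$ in direction $x$.

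**Lemma 11.** *Suppose that $W$ contains a translate of $\frac1{5d}B$ and lies in a translate of $6B$, and let $R\ge1$. There is $T\subseteq\mathcal K^\pm$ of size at most $(AR)^{d/2}$ such that for every $z\in R(W-W)$, some $x\in T$ satisfies*
$$\|z\|\le\langle z,x\rangle+\beta(x)/4.$$

*Proof.* Let $X$ be the set of signed points with $\max_{w\in B}\langle w,x\rangle=1$. Then $\|z\|=\max_{x\in X}\langle z,x\rangle$ for all $z$. For $x\in X$, the width $\beta(x)+\beta(-x)$ lies between $2/(5d)$ and $12$. Hence $2/(5d(d+1))\le\beta(x)\le12$. Partition $X$ into $O(\log2d)$ classes $X_t=\{x:t\le\beta(x)<2t\}$, where $t$ is a power of two.

Choose a maximal family of points $z_j\in W-W$ for which the sets $z_j+L/2$ are disjoint. The sets $z_j+L$ then cover $W-W$. Since $L\subseteq\frac12(W-W)$, the sets $z_j+L/2$ lie in $\frac54(W-W)$. By (F3) and (F4) there are at most $20^d$ of them.

Fix $j$ and $t$. For $x\in X_t$ we have $|\langle z_j,x\rangle|<2(d+1)t$, and $|\langle y,x\rangle|<2t$ for all $y\in L$. Split $X_t$ into at most $4(d+1)$ parts, on each of which $\langle z_j,x\rangle$ varies by at most $t$. For $z\in R(z_j+L)$, the quantity $\langle z,x\rangle$ varies by at most $5Rt$ on each part. Apply Lemma 5 to each part with $\theta=1/(20R)$. Let $T$ be the union of the resulting sets over all $j$, all $t$ and all parts. It has the stated size.

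Given $z$, choose $j$ with $z\in R(z_j+L)$, and consider the part containing a maximizer of $\langle z,\cdot\rangle$ on $X$. Some $x\in T$ in that part has $\langle z,x\rangle\ge\|z\|-t/4\ge\|z\|-\beta(x)/4$. □

We use the lemma within the center-of-gravity method of Levin (1965) and Newman (1965). The parameters are
$$\rho=\max\{\gamma,1/d\},\qquad\eta=\frac{\sqrt\rho}4,\qquad\zeta=\frac\rho5,\qquad R=1+\frac{8\eta}\zeta\le\frac{11}{\sqrt\rho}.$$

> **Algorithm 2**
>
> 1. Query an $\eta$-norming set $S$, and let $u_0$ minimize $\Phi_S$. If $\Phi_S(u_0)=0$, return $u_0$. Otherwise choose the unit of the labels so that $\Phi_S(u_0)=1$.
> 2. If $\min\Phi_S\ge2$, return $u_0$.
> 3. Let $\ell$ be the multiple of $\zeta$ with $\ell-2\zeta<\min\Phi_S\le\ell-\zeta$.
> 4. Let $W=\{w:\Phi_S(w)\le\ell\}$, and let $u$ be its centroid. Query the set $T$ of Lemma 11.
> 5. If $\Phi_T\big(\frac{u+w}2\big)\le\ell$ for all $w\in W$, return $u$. Otherwise add $T$ to $S$ and go to step 2.

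*Proof of the upper bound in Theorem 2.* In steps 3 to 5 we have $1\le\min\Phi_S<2$ and $\ell\le2.4$. Let $w_0$ minimize the current $\Phi_S$. The Lipschitz property and (2) give
$$w_0+\zeta B\subseteq W\subseteq w_0+6B,\tag{10}$$
so Lemma 11 applies.

*Number of queries.* The level $\ell$ never decreases, and it takes $O(d)$ values. Suppose that the test in step 5 fails at $w'=(u+w)/2$. The set $w'+L/2$ lies in $W$ and is symmetric about $w'$, and $\Phi_T>\ell$ on a halfspace containing $w'$. By (F4), adding $T$ removes at least a fraction $4^{-d}/2$ of the volume of $W$.

By (10), this can happen only $O(4^dd\log(6/\zeta))$ times at one level. So there are $2^{O(d)}$ iterations, and the total number of queries is at most
$$(A/\eta)^{d/2}+2^{O(d)}(AR)^{d/2}=(O(1)/\rho)^{d/4}.$$

*Accuracy.* By (1), it suffices to show that the output is within distance $(2+\gamma)\lambda$ of $w^*$. If the output is $u_0$, its error on the initial set is at most $\lambda/2$. Then (2) gives $\|u_0-w^*\|\le\frac54\cdot\frac32\lambda\le2\lambda$.

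Suppose now that the output is $u$, and put $z=w^*-u$. If $\lambda\ge\ell+8\eta$, then $(1-\eta)\lambda\ge(1-\eta)\ell+6\eta\ge(1+\eta)\ell$. So (2) gives $\|z\|\le(1+\eta)(\lambda+\ell)\le2\lambda$.

If $\lambda<\ell+8\eta$, let $w_1=w_0+(w^*-w_0)/R$. By convexity,
$$\Phi_S(w_1)\le\Big(1-\frac1R\Big)(\ell-\zeta)+\frac{\ell+8\eta}R=\ell.$$
Hence $z=(w_1-u)+(R-1)(w_1-w_0)$ lies in $R(W-W)$. Take $x\in T$ as in Lemma 11. The test in step 5, applied to a point $w$ attaining $\beta(x)$, gives $f(x)\le\ell+\langle u,x\rangle-\beta(x)/2$. Also $\langle w^*,x\rangle\le f(x)+\lambda$. Therefore
$$\|z\|\le\langle z,x\rangle+\beta(x)/4\le\lambda+\ell-\beta(x)/4.\tag{11}$$
If $\lambda\ge\ell$, this is at most $2\lambda$.

In the remaining case $\lambda<\ell$, so $w^*\in W$. Then $\langle z,x\rangle\le\beta(-x)\le d\,\beta(x)$, and so $\|z\|\le(d+\frac14)\beta(x)$. Substituting into (11),
$$\Big(1+\frac1{4d+1}\Big)\|z\|\le\lambda+\ell.\tag{12}$$
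Since $\lambda\ge\min\Phi_S\ge\max\{1,\ell-2\zeta\}$, the right side is at most $2(1+\zeta)\lambda$. If $\rho=\gamma$, this gives $\|z\|\le(2+\gamma)\lambda$. If $\rho=1/d$, then $\zeta\le1/(4d+1)$, and it gives $\|z\|\le2\lambda$. □

*Proof of Theorem 3.* Query a $\frac14$-norming set $S$. If $\bar\lambda=0$, fit it exactly. Otherwise rescale so that $\bar\lambda=1$, and repeat steps 4 and 5 with the fixed parameters $\ell=1+\frac1{5d}$ and $R=1$.

Inclusion (10) holds with $w^*$ in place of $w_0$ and $\zeta=\frac1{5d}$. The same count therefore gives $2^{O(d)}$ queries. Since $w^*\in W$ throughout, (12) holds at termination. Its right side is at most $2+\frac1{5d}$, so $\|z\|\le2$. By (1), $\Phi(u)\le3$. □

### 5.2. A matching lower bound

Theorem 3 shows that a hard instance must leave $\lambda$ uncertain. We couple the simplex of Section 3, where the error level is $1$, with a spherical code, where it is $1+3\Delta$. To guard against a hidden label in the code, the learner must move its output toward the code. We tilt the simplex by $\Delta$, so that this move increases the error there. The net loss is of order $\Delta^2$, while the code has about $\Delta^{-d/2}$ points.

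*Proof of the lower bound in Theorem 2.* Let $\sigma=\max\{\gamma,\ln(2d)/d\}$. At least one query is always needed, so by taking $c\le1/784$ we may assume $\sigma\le1/784$. Put
$$\Delta=\sqrt\sigma\le\frac1{28},\qquad k=\lceil1/\sigma\rceil\le\frac d{\ln(2d)}+1<d.$$

*The code.* Take a maximal $\sqrt{7\Delta}$-separated subset of the nonnegative part of the Euclidean unit ball in $\mathbb R^{d-k}$. Balls of radius $\sqrt{7\Delta}$ around its points cover that part, so its size satisfies
$$N\ge(28\Delta)^{-(d-k)/2}.$$
Append to each point the nonnegative coordinate that makes it a unit vector. This gives a set $\Theta\subset\mathbb R^{d-k+1}$ of $N$ unit vectors with
$$0\le\langle\theta,\theta'\rangle\le1-\tfrac72\Delta\qquad(\theta\ne\theta').$$
Let $\bar\theta$ be their mean. Then $0\le\langle\theta,\bar\theta\rangle\le1$ for every $\theta\in\Theta$.

*The pool.* We work in $H_k\times\mathbb R^{d-k+1}$, which has dimension $d$. The pool has $N$ copies of $(\xi_i,-\Delta\bar\theta)$ for each $i\le k$, and one point $(0,\theta)$ for each $\theta\in\Theta$. Let $Z=1+\Delta(1+3\Delta)\le4/3$. The data for Lemma 7 are as follows.

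| $p$ | $g(p)$ | $v_p$ | $\lambda_p$ | $h_p$ | $\pi_p$ |
|---|---|---|---|---|---|
| $(\xi_i,-\Delta\bar\theta)$ | $1-\frac2k$ | $(2\xi_i,0)$ | $1$ | $3-\frac2k$ | $\frac1{ZkN}$ |
| $(0,\theta)$ | $1$ | $(0,(2+10\Delta)\theta)$ | $1+3\Delta$ | $3+13\Delta$ | $\frac{\Delta(1+3\Delta)}{ZN}$ |

We verify assumption 1. The regressor $(2\xi_i,0)$ has error exactly $1$ at each simplex point, by (4), and at each code point. For the regressor $(0,(2+10\Delta)\theta)$, the residual at a simplex point is
$$1-\frac2k+\Delta(2+10\Delta)\langle\theta,\bar\theta\rangle\in[0,\ 1+3\Delta].$$
At any other code point, its prediction lies between $0$ and $(2+10\Delta)(1-\frac72\Delta)\le2+3\Delta$. Its error there is thus at most $1+3\Delta$.

For assumption 3, the simplex points contribute $(0,-\Delta\bar\theta)/Z$ to the sum, and the code points contribute $(0,\Delta\bar\theta)/Z$.

For assumption 2, the table shows that $|h_p-g(p)|\le4$, and
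$$\Gamma=\frac{3-2/k+\Delta(3+13\Delta)}Z=3+\frac{4\Delta^2-2/k}Z.$$
Since $1/k\le\Delta^2=\sigma$, we have $3+\frac32\sigma\le\Gamma\le4$.

*Conclusion.* As $\gamma\le\sigma$ and $\max_p\pi_p\le1/N$, Lemma 7 gives
$$Q(d,3+\gamma)\ge\frac{\sigma N}{28}\ge\frac\sigma{28}\,\sigma^{k/4}\,(784\,\sigma)^{-d/4}.$$
Finally $\sigma\ge1/d$ and $\sigma^k\ge d^{-k}\ge e^{-d}/d$. So the right side is at least $(c/\sigma)^{d/4}$. □

## 6. Conclusions and Open Questions

We have shown that agnostic hard-margin regression with linear outputs has a sharp threshold at factor $3-\frac2{d+1}$. Below it, the worst-case number of queries grows linearly with the pool. At it and above it, the number depends only on the dimension. Factor $3$ costs $d^{(1/4+o(1))d}$ noiseless queries, and knowledge of the optimal error reduces this to $2^{O(d)}$.

Three questions remain. First, our bounds on $Q(d,C_d)$ are $d^{(1/4-o(1))d}$ and $d^{(7/2+o(1))d}$. Is the exponent $1/4$ correct at the threshold too? Second, Algorithm 2 is adaptive. Can a design fixed in advance match it? Third, by the remark in Section 3, a failure probability $\delta$ lowers the threshold by at most $14\delta$. What is the exact threshold for each fixed $\delta$?
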